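# The Exact Range of Bayesian Privacy Leakage under Protection Mechanisms in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Kang, Fan, Chen and Yang bound the Bayesian privacy leakage of a federated learning client using three quantities: the unprotected leakage, the maximum leakage $\xi$, and the total variation distortion caused by the protection mechanism. We determine the exact range of the leakage for all values of these quantities, and show that the extremes are described by an explicit family of four-point instances. We then find the smallest constant in a linear bound on the change in leakage. It is at most $\xi e^{\xi/2}/\sqrt2$, whereas the previous constant is $(e^{2\xi}-1)/2$. No contraction inequality combined with the triangle inequality can reach this order. We also give the optimal bound in closed form when $\xi$ is unknown. As consequences, we sharpen the no-free-lunch inequality for federated learning and obtain protection parameters that provably meet a privacy budget.

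## 1 Introduction

Clients in federated learning (FL) keep their data and share model information. A server can nevertheless reconstruct data from what is shared [5], so clients distort it first. To choose the strength of the distortion, one needs to know how it affects privacy leakage.

Zhang et al. [1] address this question for Bayesian privacy leakage. Let $\epsilon_{p,k}$ and $C_{1,k}$ be the leakage of client $k$ with and without protection. Let $t_k$ be the total variation distance between the laws of its protected and unprotected model information. Let $\xi$ bound the absolute log-ratio of posterior to prior. Their main result (Theorem 4.1 in the arXiv version) states that

$$\epsilon_{p,k}\le\max\{2C_{1,k}-C_2t_k,\ 3C_2t_k-C_{1,k}\},\qquad C_2=\tfrac12(e^{2\xi}-1).\tag{1}$$

It is derived from the upper half of

$$|\epsilon_{p,k}-C_{1,k}|\le C_2t_k,\tag{2}$$

whose lower half underlies the no-free-lunch theorems of [2, 3]. We replace both inequalities by optimal ones. Our contributions are as follows.

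- We determine exactly which pairs $(C_{1,k},\epsilon_{p,k})$ occur, for every $\xi$ and $t_k$ (Theorem 4.1). No upper or lower bound in these quantities can be stronger.
- We find the smallest constant $C_2^*$ that can replace $C_2$ in (2) (Theorem 4.3). It grows like $\xi e^{\xi/2}$. At $\xi=5$, for example, $C_2>11000$ and $C_2^*<44$.
- We give the optimal bound that does not involve $\xi$ (Theorem 4.4). It applies when $\xi=\infty$, where (1) gives no information.
- We show that these three quantities can never certify a leakage below $C_{1,k}$, and we derive a tuning rule that can (Theorem 5.1).

Inequality (1) also needs a correction in one range of parameters, as Section 4.4 explains.

## 2 Related Work

### 2.1 Privacy Measurements

A uniform bound on the ratio of posterior to prior is the information privacy of Calmon and Fawaz [6]. The leakage studied here was introduced in [2]. Its analysis in [1–3] relies on the triangle inequality for the square root of the Jensen–Shannon (JS) divergence [7]. Zhang and Chen [4] later bounded it in terms of the maximum leakage.

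### 2.2 Contraction and Continuity of Divergences

The map from model information to posterior beliefs is a $2\xi$-locally differentially private kernel. Contraction inequalities for such kernels appear in [8–10]. Recent extensions cover approximate privacy [11] and pointwise maximal leakage [12]. These results bound the divergence between two output laws, and can be combined with the triangle inequality to reduce $C_2$. Section 4.4 shows that this route cannot give a constant below $(e^\xi-1)/\sqrt8$. Audenaert [13] proved uniform continuity bounds for skew divergences, and hence for JS. Theorem 4.4 refines the classical JS case by using the initial divergence.

### 2.3 Extremal Distributions

Several of our tools are borrowed. Convexity of the joint range of two divergences is an idea of Harremoës and Vajda [14]. Flattening a distribution within a total variation ball is used in [15, 16], and Hanson and Datta [17] obtain Lipschitz constants by differentiating along such deformations. Our reduction to two support points is a Chebyshev-system argument [18]. The additional difficulty here is that the prior, all posteriors and both model laws vary together, with $C_{1,k}$ held fixed.

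## 3 Preliminaries

### 3.1 Notations

Logarithms are natural, $h$ is the binary entropy, and $x_+=\max\{x,0\}$. We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$. For $P\ll Q$,

$$\mathrm{JS}(P\|Q)=\mathbb E_Q\,\phi\Big(\frac{dP}{dQ}\Big),\qquad \phi(u)=\frac12\Big[u\log u-(1+u)\log\frac{1+u}2\Big].$$

We have $\phi\ge0$, $\phi(1)=\phi'(1)=0$, $\phi(u)=u\phi(1/u)$, and

$$\phi'(u)=\frac12\log\frac{2u}{1+u},\qquad \phi''(u)=\frac1{2u(1+u)}.$$

Thus $\phi''$ is positive, strictly decreasing and strictly convex. For $0<\xi<\infty$, put

$$a=e^{-\xi},\qquad b=e^{\xi},\qquad p=\frac{1-a}{b-a}=\frac1{1+b}<\frac12,\qquad \psi(x)=\phi\big(a+(b-a)x\big).$$

The function $\psi$ is strictly convex on $[0,1]$ and vanishes only at $p$. Finally, define $\bar\epsilon>0$ by

$$\bar\epsilon^{\,2}=p\psi(1)+(1-p)\psi(0)=\log2-h(p).$$

### 3.2 Threat Model

We use the model of [1]. There are $K$ clients and a semi-honest server. The server has a prior $F_k^{\mathcal B}$, with density $f_{D_k}$, on the data of client $k$. On observing $w$, it adopts the posterior density $f_{D_k|W_k}(\cdot|w)$. The maximum leakage is

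$$\xi_k=\sup_{w,d}\Big|\log\frac{f_{D_k|W_k}(d|w)}{f_{D_k}(d)}\Big|.$$

The data space is arbitrary. Our finite examples become continuous ones if each point is replaced by an interval.

### 3.3 Protection Mechanisms

A protection mechanism changes the law of the shared information from $P_k^{\mathcal O}$ to $P_k^{\mathcal S}$. Averaging the posterior under these two laws gives the beliefs $F_k^{\mathcal O}$ and $F_k^{\mathcal A}$, respectively. Define

$$C_{1,k}=\sqrt{\mathrm{JS}(F_k^{\mathcal O}\|F_k^{\mathcal B})},\qquad \epsilon_{p,k}=\sqrt{\mathrm{JS}(F_k^{\mathcal A}\|F_k^{\mathcal B})},\qquad t_k=\mathrm{TV}(P_k^{\mathcal O}\|P_k^{\mathcal S}).$$

Their averages over the clients are $C_1$, $\epsilon_p$ and $\bar t$. An *instance* consists of a prior, a family of posteriors and the two model laws. It is a *$\xi$-instance* if $\xi_k\le\xi$.

## 4 Optimal Bounds for Bayesian Privacy Leakage

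### 4.1 The Exact Range

Let $0<t<1-p$. A *profile* is a choice of $s\in[0,1-p]$ and $x,y,z\in[0,1-t]$ such that, with $\bar s=\max\{s,p\}$,

$$(\bar s-s)x+(1-p-\bar s)z+py=(1-t)p.\tag{3}$$

A profile describes the following instance on four data points. At point $i$, the ratios of $F_k^{\mathcal O}$ and $F_k^{\mathcal A}$ to the prior are $a+(b-a)U_i$ and $a+(b-a)V_i$.

| Point $i$ | Prior mass $\pi_i$ | $U_i$ | $V_i$ |
|---|---|---|---|
| 1 | $s$ | $tp/\bar s$ | $0$ |
| 2 | $\bar s-s$ | $x+t$ | $x$ |
| 3 | $1-p-\bar s$ | $z$ | $z$ |
| 4 | $p$ | $y$ | $y+t$ |

For $c\in[0,\bar\epsilon]$, define $\Psi_\xi(c,t)\ge0$ by

$$\Psi_\xi(c,t)^2=\max_{\text{profiles}}\Big\{\sum_i\pi_i\psi(V_i)\ :\ \sum_i\pi_i\psi(U_i)\le c^2\Big\}.\tag{4}$$

By (3), this is a maximum over three real variables. For the remaining values of $t$, set $\Psi_\xi(c,0)=c$, and $\Psi_\xi(c,t)=\bar\epsilon$ when $t\ge1-p$.

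**Theorem 4.1 (Exact Range of Privacy Leakage).** Let $0<\xi<\infty$ and $t\in[0,1]$. A $\xi$-instance with $t_k=t$, $C_{1,k}=c$ and $\epsilon_{p,k}=c'$ exists if and only if

$$c,c'\in[0,\bar\epsilon],\qquad c'\le\Psi_\xi(c,t),\qquad c\le\Psi_\xi(c',t).$$

In particular,

$$\epsilon_{p,k}\le\Psi_\xi(C_{1,k},t_k),\qquad \epsilon_p\le\frac1K\sum_{k=1}^K\Psi_\xi(C_{1,k},t_k),$$

and equality is attained for all prescribed values $C_{1,k}\in[0,\bar\epsilon]$ and $t_k\in[0,1]$.

**Corollary 4.2.** Let $0<t<1-p$, and define $c_t\ge0$ by $c_t^2=p\psi(1-t)+(1-p)\psi\big(\frac{tp}{1-p}\big)$.

1. $\Psi_\xi(0,t)^2=p\,\psi(p+t)+\max\{p,t\}\,\psi\big((p-t)_+\big)$.
2. $\Psi_\xi(c,t)^2\le c^2+\bar\epsilon^{\,2}-c_t^2$, and $\Psi_\xi(c,t)=\bar\epsilon$ exactly when $c\ge c_t$.
3. $\Psi_\xi(c,t)>c$ for every $c<\bar\epsilon$.

Both results are proved in Appendix B.

### 4.2 The Optimal Linear Bound

A linear bound has the advantage that it passes to averages over clients. Define

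$$C_2^*=\frac{\sinh\xi}{\sqrt{1+e^\xi}}\ \max_{1+a-a^2\le y\le b}\ \frac{\phi'(y)-\phi'(a)}{\sqrt{\phi(a)+\phi(y)+(b-1)\,\phi\big(a+\frac{b-y}{b-1}\big)}}.\tag{5}$$

**Theorem 4.3 (Optimal Constant).** If $\xi_k\le\xi$ for all $k$, then

$$|\epsilon_{p,k}-C_{1,k}|\le C_2^*\,t_k,\qquad |\epsilon_p-C_1|\le C_2^*\,\bar t.$$

For every $\xi>0$, no smaller constant is valid in either direction. Moreover,

$$C_2^*\le\frac{\xi e^{\xi/2}}{\sqrt2}\le\frac{\sqrt2}{1+e^\xi}\,C_2.\tag{6}$$

We have $C_2^*\sim\xi/\sqrt2$ as $\xi\to0$, and $C_2^*\sim\xi e^{\xi/2}/\sqrt{8\log2}$ as $\xi\to\infty$.

The proof is in Appendix C.

**Remark:** A system with $\epsilon_p\le\epsilon<C_1$ must therefore have distortion $\bar t\ge(C_1-\epsilon)/C_2^*$. This exceeds the distortion required by the no-free-lunch inequality (2) by a factor of at least $(1+e^\xi)/\sqrt2$. For large $\xi$, the factor has order $e^{3\xi/2}/\xi$.

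### 4.3 The Optimal Bound for Unknown Maximum Leakage

The error analysis in [1] assumes that $C_2$, and hence $\xi$, is known. The next bound does not involve it.

**Theorem 4.4.** Consider any instance with $C_{1,k}=c$ and $t_k=t>0$. Let $s$ be the largest number in $[0,1]$ with $\mathrm{JS}(\mathrm{Ber}(t)\|\mathrm{Ber}(s))\le c^2$. Then

$$\epsilon_{p,k}^2\le\min\Big\{\log2,\ c^2+\frac{s+t}2\,h\Big(\frac t{s+t}\Big)\Big\}.$$

Equality is attained for every $c\in[0,\sqrt{\log2}]$ and $t\in(0,1]$.

The proof is in Appendix D.

### 4.4 Comparison with Earlier Bounds

**The bound (1).** If $C_2t_k\le C_{1,k}/2$ or $C_2t_k\ge C_{1,k}$, the right side of (1) is at least $C_{1,k}+C_2t_k$. Theorem 4.3 is then strictly stronger for all $t_k>0$.

Between these thresholds, (1) does not follow from (2), and it can fail. Take the prior $\mathrm{Ber}(0.5)$ and two parameter values with posteriors $\mathrm{Ber}(0.4)$ and $\mathrm{Ber}(0.6)$. Let $P_k^{\mathcal O}=(0.14,0.86)$ and $P_k^{\mathcal S}=(0,1)$. Then $C_2=9/32$, $t_k=0.14$ and $C_{1,k}\approx0.0511$. The right side of (1) is about $0.0671$, but $\epsilon_{p,k}\approx0.0711$.

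Averaging the two terms of (1) with weights $2/3$ and $1/3$ shows that their maximum is always at least $C_{1,k}+C_2t_k/3$. By (6), Theorem 4.3 therefore proves and strengthens (1) on its whole range once $\xi\ge1.2$.

**The triangle inequality.** The argument of [1, 2] proves $\sqrt{\mathrm{JS}(F_k^{\mathcal A}\|F_k^{\mathcal O})}\le Lt_k$ and then applies the triangle inequality. Appendix C.3 shows that every valid $L$ is at least $(e^\xi-1)/\sqrt8$. For large $\xi$, this is exponentially larger than $C_2^*$.

## 5 Applications to Protection Mechanisms

Since $\Psi_\xi(c,t)\ge c$, no bound in terms of $(C_{1,k},\xi,t_k)$ can certify that protection has reduced the leakage. A certificate can instead come from the distance to the law that the attacker predicts from its prior.

Suppose the model information is clipped to $[-\delta,\delta]^m$, and that its true Bayesian posteriors have maximum leakage at most $\xi$. Suppose the attacker knows the mechanism $\mathcal M$ and applies Bayes' rule to its output. The Dobrushin coefficient of $\mathcal M$ is

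$$\eta(\mathcal M)=\sup_{w,w'\in[-\delta,\delta]^m}\mathrm{TV}\big(\mathcal M(w)\|\mathcal M(w')\big).$$

**Theorem 5.1.** Under these assumptions,

$$\epsilon_{p,k}\le\Psi_\xi\big(0,\eta(\mathcal M)\big)\le C_2^*\,\eta(\mathcal M).$$

Given a budget $0<\epsilon<\bar\epsilon$, let $\tau$ be the unique solution of $\Psi_\xi(0,\tau)=\epsilon$. Each of the following choices guarantees $\epsilon_{p,k}\le\epsilon$, where $\Phi$ is the standard normal distribution function.

| Mechanism | Operation on each coordinate, independently | Sufficient parameter |
|---|---|---|
| Randomization | add $\mathcal N(0,\sigma^2)$ noise | $\sigma\ge\delta\sqrt m\,/\,\Phi^{-1}\big(\frac{1+\tau}2\big)$ |
| Secret sharing | add a uniform mask on $[-r,r]$ | $r\ge\delta/\big(1-(1-\tau)^{1/m}\big)$ |
| Compression | keep with probability $\rho$, otherwise send $0$ | $\rho\le1-(1-\tau)^{1/m}$ |

The proof is in Appendix E.

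## 6 Discussion

Theorem 4.1 is optimal among bounds that use only $C_{1,k}$, $\xi$ and $t_k$. More information about a model or mechanism may give smaller bounds. In particular, the parameters in Theorem 5.1 are sufficient, and we do not claim that they are optimal for a fixed mechanism. We omit homomorphic encryption because its protection is computational. In general, evaluating $\Psi_\xi$ requires the maximization (4), while (6) and Theorem 4.4 give explicit alternatives.

## 7 Conclusion

We have determined the exact range of Bayesian privacy leakage at a given distortion, its optimal linear bound, and its optimal bound when the maximum leakage is unknown. These results replace both the upper bound of [1] and the corresponding no-free-lunch lower bound.

## Appendix A. Reduction to Three Random Variables

A *triple* is a random vector $(G,H,I)\in[0,1]^3$ whose coordinates all have mean $p$. Given $t$, put

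$$Z=(1-t)G,\quad U=Z+tH,\quad V=Z+tI,\quad J_O=\mathbb E\psi(U),\quad J_A=\mathbb E\psi(V).$$

**Lemma A.1.** The pairs $(C_{1,k}^2,\epsilon_{p,k}^2)$ of $\xi$-instances with $t_k=t$ are exactly the pairs $(J_O,J_A)$ of triples.

*Proof.* Splitting off the common part of the two model laws gives probability measures $R_0,R_1,R_2$ with

$$P_k^{\mathcal O}=(1-t)R_0+tR_1,\qquad P_k^{\mathcal S}=(1-t)R_0+tR_2.\tag{7}$$

Draw $d$ from the prior, and let $\rho_i=\int f_{D_k|W_k}(d|w)\,dR_i(w)/f_{D_k}(d)$. Each $\rho_i$ lies in $[a,b]$ and has mean $1$. The variables $(\rho_i-a)/(b-a)$, for $i=0,1,2$, form the required triple.

Conversely, use the law of a triple as the prior. Take three parameter values $w_0,w_1,w_2$ whose posterior-to-prior ratios are $\rho_0=a+(b-a)G$, $\rho_1=a+(b-a)H$ and $\rho_2=a+(b-a)I$. In (7), let $R_i$ be the point mass at $w_i$. ∎

**Remark:** These posteriors are consistent with Bayes' rule. For small $\beta>0$, add a fourth parameter value with ratio $1+\beta(3-\rho_0-\rho_1-\rho_2)\in[a,b]$. With weights proportional to $(\beta,\beta,\beta,1)$, the four posteriors average to the prior.

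The laws of triples form a convex, weakly compact set, on which $J_O$ and $J_A$ are continuous and affine. Hence the set $\mathcal R_t$ of pairs $(J_O,J_A)$ is convex and compact. Exchanging $H$ and $I$ shows that it is symmetric.

Since $\psi(x)\le x\psi(1)+(1-x)\psi(0)$, we have $\mathcal R_t\subseteq[0,\bar\epsilon^{\,2}]^2$. The triples $G=H=I=p$ and $G=H=I\sim\mathrm{Ber}(p)$ show that $\mathcal R_t$ contains the diagonal of this square.

Every profile is a triple: at its four points, $(Z,H,I)$ equals $(0,p/\bar s,0)$, $(x,1,0)$, $(z,0,0)$ and $(y,0,1)$.

## Appendix B. Analysis for Theorem 4.1

We call $J_A-J_O$ the *gain* of a triple. The main step is to maximize it.

**Lemma B.1.** Let $0<t<1-p$ and $c\ge0$. Among triples with $J_O\le c^2$, the largest gain is attained by a profile.

*Proof.* The constant triple is feasible. By compactness, choose a maximizer that has the smallest $J_O$ among all maximizers. Then no modification can

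- raise $J_A$ while keeping $J_O$ fixed, or
- lower $J_O$ without lowering the gain.

Statements about random variables below hold almost surely, and modifications may use additional randomness.

*Step 1: $I$ indicates the largest values of $Z$.* Replace $I$ by a conditionally Bernoulli variable with mean $I$. This fixes $U$, and it strictly raises $J_A$ unless $I\in\{0,1\}$. So $I=\mathbf 1_T$ with $\Pr(T)=p$. Now

$$J_A=\mathbb E\psi(Z)+\mathbb E[\psi(Z+t)-\psi(Z);T],$$

and the increment is strictly increasing in $Z$. Optimality of $T$ gives $\zeta\in[0,1-t]$ with $Z\ge\zeta$ on $T$ and $Z\le\zeta$ on $T^c$.

*Step 2: $H$ is obtained by water-filling.* By continuity, choose $\alpha\in(0,1)$ such that $H_\alpha=\min\{1,(\alpha-Z)_+/t\}$ has mean $p$. The point $Z+tH_\alpha$ uniquely minimizes $\psi(u)-\psi'(\alpha)u$ over $u\in[Z,Z+t]$. Since $\mathbb EU=p$ is fixed and $V$ does not depend on $H$, we must have $H=H_\alpha$.

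We claim that $\alpha<1-t$. Otherwise,

$$tH\ge\min\{t,(1-t)(1-G)\}\ge(1-G)\min\{t,1-t\}.$$

Taking means gives $tp\ge(1-p)\min\{t,1-t\}$. This is false because $p<1/2$ and $t<1-p$. Consequently $U\le\max\{\alpha,Z\}\le1-t$.

*Step 3: $H=0$ on $T$.* Suppose $E_1=T\cap\{H>0\}$ has positive probability. On $E_1$ we have $Z<\alpha<1-t$. The event $E_0=T^c\cap\{Z>0,\ H<1\}$ then has positive probability too:

- If $\alpha\le t$, then $Z>0$ implies $H<1$. Also $\mathbb E[Z;T^c]>0$, because $\mathbb E[Z;T]<(1-t)p=\mathbb EZ$.
- If $\alpha>t$, then $H<1$ implies $Z>0$. Also $H$ cannot equal $1$ throughout $T^c$, because $\mathbb EH=p<\Pr(T^c)$.

Define

$$\Delta=\beta_1\min\{tH,\,1-t-Z\}\mathbf 1_{E_1}-\beta_0\min\{Z,\,t(1-H)\}\mathbf 1_{E_0},$$

with $\beta_0,\beta_1\in(0,1]$ chosen so that $\mathbb E\Delta=0$. Replacing $(Z,H)$ by $(Z+\Delta,H-\Delta/t)$ gives a triple with the same $U$, and with $V$ replaced by $V+\Delta$. By Step 1, $J_A$ increases by at least

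$$\mathbb E[\psi'(V)\Delta]\ge\big(\psi'(\zeta+t)-\psi'(\zeta)\big)\mathbb E\Delta_+>0,$$

a contradiction.

*Step 4: on $T^c$, either $H\in\{0,1\}$ or $Z=0$.* On $T^c$ we have $V=Z$. With $U\le1-t$ fixed, $Z$ may take any value in $[(U-t)_+,U]$, provided we set $H=(U-Z)/t$. Replace $Z$ by a random endpoint of this interval with the same conditional mean. This strictly raises $J_A$ unless $Z$ is already an endpoint.

*Step 5: $Z$ is constant on $T$ and on $T^c\cap\{H=0\}$.* On these two events the integrand of the gain is $\psi(Z+t)-\psi(Z)$ and $0$, respectively. Both are concave in $Z$, because $\psi''$ decreases. Replacing $Z$ by its mean on either event therefore does not lower the gain. It strictly lowers $J_O$ unless $Z$ is constant there. Call the two constants $y$ and $z$.

*Step 6: the event $L=\{H>0\}\subseteq T^c$.* If $\alpha\le t$, Steps 2 and 4 give $Z=0$ and $H=\alpha/t$ on $L$. With $s=\Pr(L)$, we get $H=p/s$ on $L$ and $p\le s\le1-p$. This is a profile.

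If $\alpha>t$, the same steps give $H=1$ on $L$, so $\Pr(L)=p$. Let $X$ have the conditional law of $Z$ on $L$. If $\mathbb EX=0$, we again have a profile. Otherwise, for $x\in[\mathbb EX,1-t]$, let $X_x$ take values in $\{0,x\}$ and have mean $\mathbb EX$. By convexity, $\mathbb E\psi(X_x+t)-\mathbb E\psi(X+t)$ is nonpositive at $x=\mathbb EX$ and nonnegative at $x=1-t$. Fix an $x$ at which it vanishes.

Choose $\lambda$ and an affine function $\ell$ such that

$$q(w)=\psi(w)-\lambda\psi(w+t)-\ell(w)$$

satisfies $q(0)=q(x)=q'(x)=0$. The last two conditions determine $\ell$. The first then reads $\int_0^xwq''(w)\,dw=0$, which determines $\lambda$. With $u=a+(b-a)w$ and $\gamma=t(b-a)$, the ratio

$$\frac{\psi''(w)}{\psi''(w+t)}=\Big(1+\frac\gamma u\Big)\Big(1+\frac\gamma{1+u}\Big)$$

is strictly decreasing in $w$. So $q''$ changes sign exactly once, from positive to negative, at some $w_0\in(0,x)$. Concavity gives $q\le0$ on $[w_0,1-t]$, and convexity then gives $q\le0$ on $[0,w_0]$.

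Hence $\mathbb Eq(X)\le0=\mathbb Eq(X_x)$, which means $\mathbb E\psi(X)\le\mathbb E\psi(X_x)$. Replacing $X$ by $X_x$ preserves the three means and $J_O$, does not lower $J_A$, and produces a profile. ∎

**Lemma B.2.** Every profile has gain at most $\bar\epsilon^{\,2}-c_t^2$, with strict inequality if $y<1-t$. The profile with $s=1-p$ and $y=1-t$ has $(J_O,J_A)=(c_t^2,\bar\epsilon^{\,2})$.

*Proof.* At points 1 to 3, convexity gives $\psi(V)-\psi(V+tH)\le\psi(0)-\psi(tH)$. These points have total mass $1-p$, and $H$ has conditional mean $p/(1-p)$ on them. By Jensen's inequality,

$$J_A-J_O\le p\big[\psi(y+t)-\psi(y)\big]+(1-p)\Big[\psi(0)-\psi\Big(\frac{tp}{1-p}\Big)\Big].$$

The right side is strictly increasing in $y$ and equals $\bar\epsilon^{\,2}-c_t^2$ at $y=1-t$. The last claim follows by substitution. ∎

**Proof of Theorem 4.1.** The case $t=0$ is immediate, so let $t>0$.

*Necessity.* Let $(c^2,c'^2)\in\mathcal R_t$. By symmetry, it suffices to show that $c'\le\Psi_\xi(c,t)$. This is clear if $t\ge1-p$. Otherwise, take the profile from Lemma B.1. There are three cases.

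- If its $J_O$ equals $c^2$, maximality of its gain gives $J_A\ge c'^2$.
- If $y=1-t$, then (3) forces $V\sim\mathrm{Ber}(p)$, so $J_A=\bar\epsilon^{\,2}\ge c'^2$.
- If $J_O<c^2$ and $y<1-t$, mix its law with a small amount of the profile in Lemma B.2. This keeps $J_O\le c^2$ and strictly raises the gain, which is impossible.

Thus $c'\le\Psi_\xi(c,t)$. The maximum in (4) exists because its feasible set is compact and, by Lemma B.1, nonempty.

*Sufficiency.* Fix $c\in[0,\bar\epsilon]$. Some triple has $J_O\le c^2$ and $J_A=\Psi_\xi(c,t)^2$. For $t<1-p$, take a maximizer in (4). For $t\ge1-p$, take $G=I\sim\mathrm{Ber}(p)$ and $H=(p-(1-t)G)/t\in[0,1]$, so that $U=p$ and $V=G$.

Mix this point of $\mathcal R_t$ with $(\bar\epsilon^{\,2},\bar\epsilon^{\,2})$ until $J_O=c^2$. This does not lower $J_A$, so by necessity the resulting point is $(c^2,\Psi_\xi(c,t)^2)$. Since $(c^2,c^2)\in\mathcal R_t$, convexity gives every pair with $c\le c'\le\Psi_\xi(c,t)$. Symmetry gives the pairs with $c'\le c$. ∎

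**Proof of Corollary 4.2.** If $J_O=0$, then $U_i=p$ at every point of positive mass. Thus $y=p$, and point 3 contributes nothing to $J_A$. For $t<p$ we must have $s=0$ and $x=p-t$. For $t>p$ we must have $s=t$. For $t=p$, points 1 and 2 have total mass $p$ and $V=0$. This proves part 1.

Part 2 follows from Lemma B.2. For part 3, mix $(0,\Psi_\xi(0,t)^2)$ with $(\bar\epsilon^{\,2},\bar\epsilon^{\,2})$ to get

$$\Psi_\xi(c,t)^2\ge c^2+(1-c^2/\bar\epsilon^{\,2})\,\Psi_\xi(0,t)^2>c^2.\qquad∎$$

## Appendix C. Analysis for Theorem 4.3

### C.1 A Sharp Derivative Bound

**Lemma C.1.** Let $u\in[a,b]$ have mean $1$, and let $H,I\in[0,1]$ have mean $p$. Put $N=\mathbb E[\phi'(u)(I-H)]$ and $S=\mathbb E\phi(u)$. Then

$$(b-a)N\le2C_2^*\sqrt S,$$

and equality holds for some choice with $S>0$.

*Proof.* Put $\kappa=C_2^*/(b-a)$. Call $(u,H,I)$ *special* if it takes the values $(a,1,0)$, $(z,0,0)$ and $(y,0,1)$ with probabilities $p$, $1-2p$ and $p$, where $a\le z\le y\le b$. The mean condition says that $z=a+\frac{b-y}{b-1}$, and $z\le y$ says that $y\ge1+a-a^2$. By (5), $\kappa$ is the maximum of $N/(2\sqrt S)$ over special vectors. This proves the claim about equality.

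For $\theta>0$, let $\Lambda(\theta)$ be the maximum of $\theta N-S$ over all admissible laws, which exists by compactness. It suffices to prove $\Lambda(\theta)\le\kappa^2\theta^2$ for all $\theta$, since then $N\le\inf_\theta(S/\theta+\kappa^2\theta)=2\kappa\sqrt S$.

Suppose this fails at $\theta_0$. As $N$ and $S$ are bounded, $\Lambda(\theta)/\theta^2$ is continuous and tends to $0$ at infinity. Let $\theta$ maximize it on $[\theta_0,\infty)$, so that $\Lambda(\theta)>\kappa^2\theta^2$. Take a law attaining $\Lambda(\theta)$.

*Step 1: normal form.* Realize $u$ as a nondecreasing function on $[0,1]$. Since $\phi'$ increases, we may take $H=\mathbf 1_{[0,p]}$ and $I=\mathbf 1_{[1-p,1]}$. The functions $\theta\phi'-\phi$ and $-\phi$ are concave. So we may replace $u$ by its mean $y$ on $[1-p,1]$, and by its mean $z$ on $(p,1-p)$.

Let $x$ be the essential supremum of $u$ on $[0,p]$. If $x=a$, the vector is special, and $\Lambda(\theta)\le2\kappa\theta\sqrt S-S\le\kappa^2\theta^2$. Therefore $x>a$. Since $pb+(1-p)a=1$, it follows that $y<b$.

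*Step 2: a first-order condition.* Put

$$\mu=\phi'(y)-\theta\phi''(y),\qquad \chi(w)=\phi(w)+\theta\phi'(w)-\mu w.$$

We claim that

$$\chi(x)\le\chi(w)\quad\text{for all }w\in[a,x].\tag{8}$$

If this fails at $w$, there is a set $E\subseteq[0,p]$ of positive measure on which $u>w$ and $\chi(u)>\chi(w)$. On $E$, replace $u$ by $w$ with a small independent probability $\beta$. Restore the mean by raising $y$ by $\beta\,\mathbb E[u-w;E]/p$. The derivative of $\theta N-S$ at $\beta=0$ is $\mathbb E[\chi(u)-\chi(w);E]>0$, contradicting optimality.

From (8) we get $\chi'(x)\le0$, that is,

$$\theta\big(\phi''(x)+\phi''(y)\big)\le\phi'(y)-\phi'(x).\tag{9}$$

In particular, $x<y$.

*Step 3: $\theta N<2S$.* Define

$$Q(w)=\phi(w)+\phi(y)-2\phi\Big(\frac{w+y}2\Big).$$

Let $\nu=(x+y)/2$, $r_0=(y-x)/2$ and $g(r)=\phi(\nu+r)+\phi(\nu-r)-2\phi(\nu)$. Strict convexity of $\phi''$ makes $g''$ strictly increasing on $[0,r_0]$. Hence

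$$g'(r_0)^2=2\int_0^{r_0}g'(r)g''(r)\,dr<2g''(r_0)g(r_0).$$

Inequality (9) says that $\theta\le g'(r_0)/g''(r_0)$. Therefore

$$\theta\big(\phi'(y)-\phi'(x)\big)=\theta g'(r_0)<2g(r_0)=2Q(x).\tag{10}$$

For $w\in[a,x]$, use (8), then $\mu\le\phi'(y)$, and then concavity of $\phi'$:

$$\begin{aligned}\theta\big(\phi'(x)-\phi'(w)\big)&\le\int_w^x\big(\mu-\phi'(r)\big)\,dr\le\int_w^x\big(\phi'(y)-\phi'(r)\big)\,dr\\&\le2\int_w^x\Big(\phi'\Big(\frac{r+y}2\Big)-\phi'(r)\Big)dr=2Q(w)-2Q(x).\end{aligned}$$

Adding (10) gives

$$\theta\big(\phi'(y)-\phi'(w)\big)<2Q(w)\le2\phi(w)+2\phi(y).$$

Set $w=u$ and integrate over $[0,p]$ to obtain $\theta N<2S$.

*Step 4: contradiction.* The function $\vartheta\mapsto N/\vartheta-S/\vartheta^2$ lies below $\Lambda(\vartheta)/\vartheta^2$ and equals it at $\theta$. Its derivative there is $(2S-\theta N)/\theta^3>0$. This contradicts the choice of $\theta$. ∎

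### C.2 Proof of Theorem 4.3

*The inequality.* Take a triple representing the instance. For $\lambda\in[0,1]$, put

$$u_\lambda=a+(b-a)\big((1-\lambda)U+\lambda V\big),\qquad S(\lambda)=\mathbb E\phi(u_\lambda).$$

Then $S'(\lambda)=t(b-a)\,\mathbb E[\phi'(u_\lambda)(I-H)]$. Lemma C.1, applied also with $H$ and $I$ exchanged, gives $|S'|\le2C_2^*t\sqrt S$. Hence $\sqrt{S+\beta}$ is $C_2^*t$-Lipschitz for every $\beta>0$. Letting $\beta\to0$ gives $|\epsilon_{p,k}-C_{1,k}|\le C_2^*t$. Averaging over clients gives the bound for the system.

*Optimality.* Take $(u,H,I)$ attaining equality in Lemma C.1 with $S>0$, and put $G=(u-a)/(b-a)$. As $t\to0$, both $J_O$ and $J_A$ tend to $S$, and $J_A-J_O=t(b-a)N+O(t^2)$. Hence $(\sqrt{J_A}-\sqrt{J_O})/t\to C_2^*$. Exchanging $H$ and $I$ handles the other direction. Taking identical clients handles the system.

*The estimate (6).* The inequality $\phi(b)\ge0$ and Pinsker's inequality give, respectively,

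$$|\phi'(a)|=\frac12\log\frac{1+b}2\le\frac\xi{2(1+a)},\qquad \phi(a)=\frac{1+a}2\big(\log2-h(p)\big)\ge\frac{(1-a)^2}{4(1+a)}.$$

So $\phi'(a)^2\le R\phi(a)$, where $R=\xi^2/\big((1+a)(1-a)^2\big)\ge1/2$. For $y\ge1$,

$$\phi'(y)^2=2\int_1^y\phi'(r)\phi''(r)\,dr\le2\phi''(1)\phi(y)\le R\phi(y).$$

Thus the ratio in (5) is at most $\sqrt{2R}$. The square of the factor in front of it is $b(1+a)(1-a)^2/4$. It follows that $(C_2^*)^2\le b\xi^2/2$. The second inequality in (6) is $\xi e^{\xi/2}\le e^\xi-1$, which follows from $\xi\le2\sinh(\xi/2)$.

*Asymptotics.* At $y=b$, the ratio in (5) is $(\xi/2)/\sqrt{2\phi(b)}$, which tends to $1$ as $\xi\to0$. Together with (6), this gives $C_2^*\sim\xi/\sqrt2$.

As $\xi\to\infty$, the numerator in (5) is $\xi/2+O(1)$, uniformly in $y$. The squared denominator is at least $\phi(a)$, and at $y=1+a-a^2$ it equals $\phi(a)+b\phi(y)=\phi(a)+O(a)$. Now $\phi(a)\to\frac12\log2$, and the factor in front is asymptotic to $e^{\xi/2}/2$. Hence $C_2^*\sim\xi e^{\xi/2}/\sqrt{8\log2}$. ∎

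### C.3 The Limit of the Triangle Inequality

Let $G=H$ and $I$ be the indicators of two disjoint events, each of probability $p$. Put $u=a+(b-a)U$ and $v=a+(b-a)V$. On $\{I=1\}$ we have $u=a$ and $v=a+t(b-a)$. As $t\to0$,

$$\frac{\mathrm{JS}(F_k^{\mathcal A}\|F_k^{\mathcal O})}{t^2}=\frac{\mathbb E[u\phi(v/u)]}{t^2}\ge\frac{pa}{t^2}\,\phi\Big(1+\frac{t(b-a)}a\Big)\longrightarrow\frac{(b-1)(b-a)}8\ge\frac{(b-1)^2}8.$$

This proves the lower bound on $L$ stated in Section 4.4.

## Appendix D. Analysis for Theorem 4.4

For $x,y\ge0$, let

$$j(x,y)=\frac x2\log\frac{2x}{x+y}+\frac y2\log\frac{2y}{x+y},$$

extended by continuity. The JS divergence is the integral of $j$ evaluated at the two densities. The function $j$ is convex and positively homogeneous. It is therefore subadditive, and $\int j(f,g)\ge j(\int f,\int g)$.

By (7), the beliefs have densities $f^{\mathcal O}=(1-t)g_0+tg_1$ and $f^{\mathcal A}=(1-t)g_0+tg_2$, for probability densities $g_0,g_1,g_2$. Split the prior density $f^{\mathcal B}$ as $\pi_0+\pi_1$, where $\pi_1=f^{\mathcal B}tg_1/f^{\mathcal O}$, and $\pi_1=0$ where $f^{\mathcal O}=0$. Homogeneity and subadditivity give

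$$\begin{aligned}j(f^{\mathcal O},f^{\mathcal B})&=j\big((1-t)g_0,\pi_0\big)+j(tg_1,\pi_1),\\ j(f^{\mathcal A},f^{\mathcal B})&\le j\big((1-t)g_0,\pi_0\big)+j(tg_2,0)+j(0,\pi_1).\end{aligned}$$

Put $\sigma=\int\pi_1$. Integrating the first line gives

$$c^2\ge j(1-t,1-\sigma)+j(t,\sigma)=\mathrm{JS}\big(\mathrm{Ber}(t)\|\mathrm{Ber}(\sigma)\big),$$

so $\sigma\le s$. Subtracting the first line from the second and integrating gives

$$\epsilon_{p,k}^2-c^2\le\frac{\log2}2(t+\sigma)-j(t,\sigma)=\frac{\sigma+t}2\,h\Big(\frac t{\sigma+t}\Big).$$

The right side has derivative $\frac12\log(1+t/\sigma)>0$ in $\sigma$. Together with $\mathrm{JS}\le\log2$, this proves the bound.

For equality, use three data points and three parameter values, with the posterior at $w$ equal to the point mass at $w$.

- If $\mathrm{JS}(\mathrm{Ber}(t)\|\mathrm{Ber}(s))=c^2$, take $F_k^{\mathcal B}=(s,1-s,0)$, $P_k^{\mathcal O}=(t,1-t,0)$ and $P_k^{\mathcal S}=(0,1-t,t)$. Each displayed inequality is then an equality, with $\sigma=s$.
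- Otherwise $s=1$, and some $t'\in[0,t)$ has $\mathrm{JS}(\mathrm{Ber}(t')\|\mathrm{Ber}(1))=c^2$. Use the same instance with $P_k^{\mathcal O}=(t',1-t',0)$. Its distortion is still $t$, and $\epsilon_{p,k}^2=\log2$. ∎

These examples have $\xi_k=\infty$. Mixing the prior and the posteriors with a small uniform component approximates them by instances with finite $\xi_k$.

## Appendix E. Analysis for Theorem 5.1

Let $\bar P$ be the law of the unprotected information when the data are drawn from the prior. The posterior given an output of $\mathcal M$ is an average of posteriors given its input. Its ratio to the prior therefore lies in $[a,b]$. Its average under the output law $\bar P\mathcal M$ is the prior.

These posteriors, with the model laws $\bar P\mathcal M$ and $P_k^{\mathcal S}=P_k^{\mathcal O}\mathcal M$, form a $\xi$-instance whose initial leakage is $0$. By convexity of total variation, its distortion is at most $\eta(\mathcal M)$. Corollary 4.2(1) shows that $\Psi_\xi(0,\cdot)$ increases continuously and strictly from $0$ to $\bar\epsilon$ on $[0,1-p]$. Theorems 4.1 and 4.3 now give the two inequalities.

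Two inputs differ by at most $2\delta$ in each coordinate. Hence:

- Gaussian noise has $\eta=2\Phi(\delta\sqrt m/\sigma)-1$.
- Uniform masks with $r\ge\delta$ have $\eta=1-(1-\delta/r)^m$.
- Compression has $\eta\le1-(1-\rho)^m$, because it drops every coordinate with probability $(1-\rho)^m$.

Solving $\eta\le\tau$ in each case gives the table. ∎
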